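\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{mainthm}{Theorem~\ref{thm:main}}

\DeclareMathOperator{\ActThr}{ActThr}
\DeclareMathOperator{\DimThr}{DimThr}
\DeclareMathOperator{\IdThr}{IdThr}
\DeclareMathOperator{\edim}{edim}
\DeclareMathOperator{\ini}{in}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}

\title{Identifiability thresholds and parameter counts of polynomial neural networks}
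\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial neural network is identifiable if a general function it represents determines the weights up to rescaling and permuting the hidden neurons. This is stronger than the neurovariety having the expected dimension. We determine, up to one, the activation degree at which a wide deep network becomes identifiable. Fix the input dimension $d_0\ge 3$ and the depth $L$, and let every hidden layer except possibly the last have at least $5(L-2)d_0^2$ neurons. Apart from finitely many choices of hidden widths, the thresholds for identifiability and for full dimension each equal $\rho$ or $\rho+1$. Here $\rho$ is the last degree in which some initial part of the network has more parameters than its output has coefficients. For large constant hidden width we compute the thresholds exactly, and both values occur. For all architectures without width-one bottlenecks, including those with a single output, we bound the identifiability threshold linearly in the largest width.
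\end{abstract}

\section*{Introduction}

Two basic questions about a neural network are how many degrees of freedom it has, and whether the function it computes determines its weights. For the activation $x\mapsto x^r$, both are questions about a polynomial map from weights to tuples of forms. The first concerns the dimension of the closure of the image, called the neurovariety \cite{KTB,KLW}. The second concerns the general fiber. A small fiber forces a large image, but the dimension cannot distinguish one set of weights from finitely many.

Finkel, Rodriguez, Wu, and Yahl \cite[Theorem 18]{FRWY} proved that a network without width-one bottlenecks has the expected dimension once $r$ exceeds roughly $24h^2$, where $h$ is the largest hidden width. Their proof rests on a theorem of Newman and Slater \cite{NS}, and it also shows that the general fiber consists of the obvious symmetries only. Usevich, Borsoi, D\'erand, and Clausel \cite[Corollary 17]{UBDC} obtained the dimension for $r\ge 2h-1$. Their localization theorem gives finer conditions, in which each layer is treated as if its input were the narrowest layer preceding it. Massarenti and Mella \cite[Theorem B]{MMneuro} determined the general fiber for $r\ge 2h-1$ when there are at least two outputs. See \cite{KMMM} for other polynomial activations.

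These conditions are sufficient, and for most architectures they are far from necessary. We show that, for wide networks, a necessary condition obtained by counting parameters becomes sufficient one degree later. This holds for the fiber as well as for the dimension.

As in \cite{KTB,FRWY}, we recover one layer at a time. In place of the Newman--Slater theorem, we prove that a general tangent space of the neurovariety contains no $r$-th powers other than the neurons of the last hidden layer. Using tangent spaces to prove uniqueness is an idea from the theory of secant varieties \cite{CC,CO}, where it applies to sums of powers of unrestricted forms \cite{CP,BC}. That theory does not apply directly to deep networks, because the neurons of one layer share the weights of all earlier layers.

Section~\ref{s:notation} fixes notation and states the main result, which is proved in Section~\ref{s:wide}. Section~\ref{s:constant} computes the thresholds exactly for constant hidden width. Section~\ref{s:narrow} gives an identifiability bound for every architecture covered by \cite[Theorem 18]{FRWY}. Section~\ref{s:outlook} describes what remains open.

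\section{Polynomial neural networks and their fibers}\label{s:notation}

\subsection{Background}

An \emph{architecture} is a tuple $\bd=(d_0,\dots,d_L)$ of positive integers, and its \emph{truncations} are $\bd^{(i)}=(d_0,\dots,d_i)$. We write
\[
n=d_0-1,\qquad S=\CC[x_0,\dots,x_n],\qquad N(a)=\dim S_a=\binom{a+n}{n}.
\]
For a subspace $U\subseteq S_D$, we denote by $U^a\subseteq S_{aD}$ the span of all products of $a$ elements of $U$. By polarization, $U^a$ is spanned by the $a$-th powers of elements of $U$.

\begin{definition}[Polynomial neural network]
Let $\sigma$ raise each coordinate of a vector to the $r$-th power. The \emph{parameter map} $\Psi=\Psi_{\bd,r}$ sends weights $\bw=(W_1,\dots,W_L)$, with $W_i\in\CC^{d_i\times d_{i-1}}$, to
\[
\Psi(\bw)=(W_L\circ\sigma\circ W_{L-1}\circ\cdots\circ\sigma\circ W_1)(x)\in\CC^{d_L}\otimes S_{r^{L-1}}.
\]
The \emph{neurovariety} $\cV_{\bd,r}$ is the Zariski closure of the image.
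\end{definition}

The real neurovariety has the same dimension \cite[Section 1.1]{FRWY}, and a property of general complex weights holds for almost all real weights.

Let $\Lambda_i$ be invertible diagonal matrices and $\Pi_i$ permutation matrices, all equal to the identity for $i=0,L$. Replacing each $W_i$ by $\Pi_i\Lambda_iW_i\Lambda_{i-1}^{-r}\Pi_{i-1}^{T}$ does not change $\Psi(\bw)$ \cite{KTB}. Weights related in this way are \emph{equivalent}. After subtracting the rescalings, $\bd^{(i)}$ has
\[
P_i=\sum_{j=1}^{i}d_jd_{j-1}-\sum_{j=1}^{i-1}d_j\ \ge\ d_id_{i-1}
\]
parameters. The \emph{expected dimension} is $\edim\cV_{\bd,r}=\min\{P_L,\ d_LN(r^{L-1})\}$.

\begin{definition}[Thresholds]
The architecture $\bd$ is \emph{identifiable} in degree $r$ if the fiber of $\Psi$ through a general $\bw$ is the equivalence class of $\bw$. We define $\ActThr(\bd)$, $\DimThr(\bd)$, and $\IdThr(\bd)$ as the least $\tilde r\ge0$ such that, respectively,
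\[
\dim\cV_{\bd,r}=\edim\cV_{\bd,r},\qquad \dim\cV_{\bd,r}=P_L,\qquad \bd\text{ is identifiable in degree }r
\]
holds for all $r>\tilde r$.
\end{definition}

The first is the activation degree threshold of \cite{FRWY}. Theorem 18 of that paper bounds the second, and its proof bounds the third.

\begin{lemma}\label{lem:count}
We have $\dim\cV_{\bd,r}\le P_L$. Equality holds if a general fiber is a finite union of equivalence classes. The inequality is strict if $P_i>d_iN(r^{i-1})$ for some $i$.
\end{lemma}

\begin{proof}
The map $(f,W)\mapsto W\sigma(f)$ from $\cV_{\bd^{(i)},r}\times\CC^{d_{i+1}\times d_i}$ to $\cV_{\bd^{(i+1)},r}$ is dominant. It is constant on the sets $\{(\Lambda f,W\Lambda^{-r})\}$, which in general have dimension $d_i$. Since $P_{i+1}-P_i=d_{i+1}d_i-d_i$, the number $P_i-\dim\cV_{\bd^{(i)},r}$ is nondecreasing in $i$. It vanishes for $i=1$ and is positive if $P_i>d_iN(r^{i-1})$. This gives the first and third claims. An equivalence class has dimension at most $d_1+\dots+d_{L-1}$, so the second follows from the theorem on the dimension of fibers.
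\end{proof}

To study the last hidden layer of $\bd^{(i)}$, where $i\ge2$, we put
\[
k=d_{i-1},\qquad e=d_i,\qquad E=\CC^e,\qquad D=r^{i-2}.
\]
Let $U\subseteq S_D$ be the span of the $d_{i-2}$ forms to which $W_{i-1}$ is applied. It depends only on $W_1,\dots,W_{i-2}$. Then
\begin{equation}\label{eq:last}
\Psi_{\bd^{(i)},r}(\bw)=\sum_{j=1}^k c_j\otimes f_j^r,
\end{equation}
where $c_j\in E$ is the $j$-th column of $W_i$, and $f_j\in U$ is given by the $j$-th row of $W_{i-1}$. The derivative of \eqref{eq:last} along any direction in weight space, denoted by a dot, is
\begin{equation}\label{eq:tangent}
\sum_{j=1}^k z_j,\qquad z_j=f_j^{r-1}\big(r\,c_j\otimes\dot f_j+\dot c_j\otimes f_j\big).
\end{equation}
Here $\dot f_j\in S_D$ need not lie in $U$, because the earlier layers move too.

We call $\bd^{(i)}$ \emph{recoverable} in degree $r$ if two conditions hold for general $\bw$. First, $f_1^r,\dots,f_k^r$ are linearly independent. Second, for every $\bw'$ in the same fiber, each of the corresponding forms $f'_l$ is a scalar multiple of some $f_j$.

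\begin{lemma}\label{lem:peel}
Suppose $\bd^{(i)}$ is recoverable for $p<i\le L$, and let $\bw$ be general. Then every point of the fiber through $\bw$ is equivalent to some $(W_1',\dots,W_p',W_{p+1},\dots,W_L)$, where $(W'_1,\dots,W'_p)$ and $(W_1,\dots,W_p)$ have the same image under $\Psi_{\bd^{(p)},r}$. In particular, $\bd$ is identifiable if $\bd^{(p)}$ is.
\end{lemma}

\begin{proof}
Let $p<L$ and $\sum c_j\otimes f_j^r=\sum c'_l\otimes (f'_l)^r$. The $f_j^r$ are independent and the $c_j$ are nonzero, so a nonzero multiple of each $f_j$ occurs among the $k$ forms $f'_l$. After an equivalence, $f'_j=f_j$ for all $j$, and then $W'_L=W_L$. Now repeat the argument for $\bd^{(L-1)}$.
\end{proof}

\subsection{Main result and example}

\begin{definition}[Counting bound]
Let $\rho(\bd)$ be the largest $r\ge1$ such that
\[
P_i>d_i\binom{r^{i-1}+d_0-1}{d_0-1}\quad\text{for some }2\le i\le L,
\]
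and let $\rho(\bd)=0$ if there is no such $r$.
\end{definition}

Lemma~\ref{lem:count} gives $\rho(\bd)\le\DimThr(\bd)\le\IdThr(\bd)$. Also $\ActThr(\bd)\le\DimThr(\bd)$, with equality unless the neurovariety fills its ambient space in degree $\DimThr(\bd)$.

\begin{problem}
By how much can $\DimThr(\bd)$ and $\IdThr(\bd)$ exceed $\rho(\bd)$?
\end{problem}

\begin{mainthm}
Let $d_0\ge3$ and $L\ge3$. There is a constant $r_0=r_0(d_0,L)$ such that every architecture with $d_1,\dots,d_{L-2}\ge5(L-2)d_0^2$ satisfies
\[
\rho(\bd)\le\DimThr(\bd)\le\IdThr(\bd)\le\max\{\rho(\bd)+1,\ r_0\}.
\]
In particular, both thresholds lie in $\{\rho(\bd),\rho(\bd)+1\}$ for every $d_L\ge1$ and all but finitely many such tuples $(d_1,\dots,d_{L-1})$.
\end{mainthm}

\begin{example}
Let $\bd=(3,45,h,1)$ with $h$ large. Then $P_3=45h+90$, and $\rho(\bd)$ is the largest $r$ with $\binom{r^2+2}{2}<45h+90$. Both thresholds equal this number or the next, so they grow like $(90h)^{1/4}$. The bound of \cite{FRWY} grows like $24h^2$, and the linear bound for the dimension is $2h-2$. The localization theorem of \cite{UBDC} passes through the architecture $(3,h,1)$, so it needs $r$ of size at least about $\sqrt{6h}$.
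\end{example}

\begin{remark}\label{rem:narrow}
The term $+1$ cannot be removed, by Theorem~\ref{thm:constant}. Some lower bound on the widths is also needed. For $\bd=(3,3,h,1)$ we have $P_3=3h+6$ and $\dim\cV_{\bd,r}\le9+\binom{r+2}{2}$. Thus $\DimThr(\bd)$ has order at least $h^{1/2}$, while $\rho(\bd)$ has order $h^{1/4}$.
\end{remark}

\section{Identifiability near the counting bound}\label{s:wide}

Throughout this section $n\ge2$, $L\ge3$, and $d_1,\dots,d_{L-2}\ge5(L-2)d_0^2$. We use the notation of \eqref{eq:last} for a truncation $\bd^{(i)}$ with $3\le i\le L$. Section~\ref{ss:products} shows that a low power of $U$ contains all forms of its degree. Section~\ref{ss:initial} turns this into dimension estimates, which we apply to tangent spaces in Section~\ref{ss:tangent}. The main theorem follows in Section~\ref{ss:deep}.

We use the following classical fact about complete intersections.
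\begin{itemize}
\item[(CI)] If $n+1$ forms of degrees $\delta_0,\dots,\delta_n$ have no common zero in $\PP^n$, then the ideal they generate contains all forms of degree greater than $\sum(\delta_l-1)$.
\end{itemize}

\subsection{Products of powers of linear forms}\label{ss:products}

\begin{lemma}\label{lem:products}
Let $q,b$ be positive integers with $b^q\ge D$, and let $t=n(n+1)qb$. There are $(n+1)(qn+1)$ linear forms whose $D$-th powers span a space $V$ with $V^t=S_{tD}$.
\end{lemma}

\begin{proof}
Let $A\subset\CC[y]$ be a finite-dimensional subspace. At a point where its Wronskian is nonzero, the nonzero elements of $A$ vanish to exactly the orders $0,\dots,\dim A-1$. Put $A_0=\CC$ and
\[
A_l=\sum_{a=0}^{b-1}(y-\alpha_l)^{aD}A_{l-1}\qquad(1\le l\le q),
\]
where $\alpha_l$ is such a point for $A_{l-1}$. If $\dim A_{l-1}\le D$, the summands have disjoint sets of vanishing orders at $\alpha_l$, so the sum is direct. Hence $\dim A_l\ge\min\{b^l,D\}$, and $\dim A_q\ge D$.

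Choose such a point $\alpha$ for $A_q$. For $0\le a<D$, choose $v_a\in A_q$ whose expansion at $\alpha$ begins with $(y-\alpha)^a$. For $\varepsilon\neq0$, let $V_\varepsilon$ be spanned by the $D$-th powers of the variables and of the forms
\[
(\alpha-\alpha_l)x_p+\varepsilon x_{p'}\qquad(p\ne p',\ 1\le l\le q).
\]
Then $\varepsilon^{-a}x_p^{qbD}\,v_a(\alpha+\varepsilon x_{p'}/x_p)$ lies in $V_\varepsilon^{qb}$, and it tends to $x_p^{qbD-a}x_{p'}^a$ as $\varepsilon\to0$.

In a monomial of degree $tD$, some variable $x_p$ has exponent at least $nqbD$. For $p'\neq p$, let $a_{p'}$ be the remainder modulo $D$ of the exponent of $x_{p'}$. The monomial equals $\prod_{p'\ne p}x_p^{qbD-a_{p'}}x_{p'}^{a_{p'}}$ times a product of $D$-th powers of variables. So every monomial of degree $tD$ is a limit of elements of $V_\varepsilon^t$ as $\varepsilon\to0$. For small $\varepsilon$, these elements form a basis of $S_{tD}$.
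\end{proof}

From now on, let
\[
t=5(L-2)n(n+1)\lceil r^{1/5}\rceil .
\]

\begin{corollary}\label{cor:generate}
For general $W_1,\dots,W_{i-2}$,
\begin{equation}\label{eq:generate}
U^a=S_{aD}\quad\text{for all }a\ge t.
\end{equation}
In this case $U$ has no base points, and a general $f\in U$ is irreducible.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:products} with $q=5(L-2)$ and $b=\lceil r^{1/5}\rceil$. It uses at most $qd_0^2$ linear forms. Take them as the first rows of $W_1$, and let $W_2,\dots,W_{i-2}$ pass the corresponding coordinates on unchanged. Then $U\supseteq V$, so $U^t=S_{tD}$. This equality is an open condition on the weights, and it implies that $U$ has no base points. So $U$ contains $n+1$ forms without a common zero, and (CI) gives $S_{aD}=U\cdot S_{(a-1)D}$ for $a>t$. This proves \eqref{eq:generate}. By Bertini's theorem a general $f\in U$ defines a smooth hypersurface, which is irreducible because $n\ge2$.
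\end{proof}

\subsection{Initial forms along a general hypersurface}\label{ss:initial}

For a nonzero $f\in U$, put $R_a=S_{aD}/fS_{(a-1)D}$, and denote classes modulo $f$ by a bar. The ring $\bigoplus_aR_a$ is a domain when $f$ is irreducible. For a subspace $H\subseteq E\otimes S_{rD}$ and $0\le a\le r$, define
\[
\ini_aH=\{\bar v:\ v\in E\otimes S_{aD},\ f^{r-a}v\in H\}\subseteq E\otimes R_a .
\]
These are the graded pieces of the filtration of $H$ by order of divisibility by $f$, so
\begin{equation}\label{eq:graded}
\dim H=\sum_{a=0}^r\dim\ini_aH .
\end{equation}

The next lemma holds for any nonzero $U\subseteq S_D$, in any number of variables. For $D=1$ it is closely related to the rank bound of D'Angelo and Lebl \cite{DL}.

\begin{lemma}\label{lem:growth}
Fix $H$. For general $f\in U$ and $0\le a<r$, we have $\bar U\cdot\ini_aH\subseteq\ini_{a+1}H$.
\end{lemma}

\begin{proof}
Near a general $f$, the linear map $v\mapsto f^{r-a}v \bmod H$ has constant rank. Let $f^{r-a}v\in H$ and $\eta\in U$. There is then a holomorphic curve $v(\tau)$ with $v(0)=v$ and $(f+\tau\eta)^{r-a}v(\tau)\in H$. Differentiating at $\tau=0$ gives $f^{r-a-1}\big((r-a)\eta v+fv'(0)\big)\in H$.
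\end{proof}

We now fix the constants. Put
\[
\Gamma=\frac{r^{n-1}D^n}{(n-1)!},\qquad B=N((2t+2)D),\qquad m=\Big\lfloor\frac{8B}{D^n}\Big\rfloor+1,\qquad s=\Big\lfloor\frac r2\Big\rfloor-1 .
\]
For $a\ge1$ we have $N(aD)=(a^n/n!+O(a^{n-1}))D^n$, uniformly in $D$. Hence $mB=O(r^{2n/5}D^n)$, with a constant depending only on $d_0$ and $L$. Since $2n/5<n-1$, there is $r_0=r_0(d_0,L)\ge5$ such that all $r\ge r_0$ satisfy
\begin{equation}\label{eq:r0}
\begin{gathered}
2t+2\le s,\qquad 8mB\le\Gamma,\qquad (1-1/r)^{2n-1}\ge\tfrac12,\\
N((s-1)D)-N((t-1)D)>\Gamma .
\end{gathered}
\end{equation}
From $N(A)-N(A-1)=\binom{A+n-1}{n-1}$ we also get
\begin{equation}\label{eq:difference}
N(A)-N(A')\ge (A-A')\frac{(A')^{n-1}}{(n-1)!}\qquad(A\ge A'\ge0).
\end{equation}
Until the end of Section~\ref{ss:tangent} we assume $r\ge r_0$. In the next three lemmas, $U$ is any space satisfying \eqref{eq:generate}, and $E$ has any dimension $e\ge1$.

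\begin{lemma}\label{lem:survive}
Suppose $\dim H\le e\big(N((r-1)D)-\Gamma/4\big)$, and let $(c,f)\in E\times U$ be general. For every nonzero $u\in R_1$ there is $a\in\{t,2t\}$ such that the image of $c\otimes uR_a$ in $(E\otimes R_{a+1})/\ini_{a+1}H$ has dimension at least $D^n/8$.
\end{lemma}

\begin{proof}
Fix a general $f$, and suppose the conclusion fails for $c$ and $u$. For $0\le a\le r-1$, let
\[
I_a=\{p\in R_a:\ c\otimes up\in\ini_{a+1}H\},\qquad \lambda(a)=\dim R_a/I_a .
\]
Then $\lambda(t),\lambda(2t)<D^n/8$. By Lemma~\ref{lem:growth}, $\bar UI_a\subseteq I_{a+1}$ for $a<r-1$.

By \eqref{eq:difference}, $\dim R_t\ge D^n$, so $I_t$ contains a nonzero $p$. As $f$ is irreducible, the common zero set of $f$ and $p$ has dimension $n-2$. As $U$ has no base points, there are $\eta_1,\dots,\eta_{n-1}\in U$ with no common zero on that set. For $2t<a\le r-1$, (CI) gives
\[
R_a=pR_{a-t}+\sum_l\bar\eta_lR_{a-1},
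\]
and $pR_{a-t}=p\,\bar U^{a-t}\subseteq I_a$ by \eqref{eq:generate}. By induction, $R_a/I_a$ is spanned by a complement of $I_{2t}$ multiplied by the monomials of degree $a-2t$ in the $\bar\eta_l$. Therefore
\[
\sum_{a=2t}^{r-1}\lambda(a)\le\binom{r-2t+n-2}{n-1}\lambda(2t)<\frac{\Gamma}{8}.
\]
Since $\sum_{a=2t}^{r-1}\dim R_a\ge N((r-1)D)-B$ and $B\le\Gamma/8$, it follows that
\[
\sum_{a=2t}^{r-1}\dim (uI_a)=\sum_{a=2t}^{r-1}\dim I_a>N((r-1)D)-\Gamma/4 .
\]

Suppose the conclusion failed for every vector $c$ in a basis of $E$. For each $a$, the $e$ resulting subspaces $c\otimes uI_a$ of $\ini_{a+1}H$ would be independent, and \eqref{eq:graded} would contradict the bound on $\dim H$. So for general $f$, the failing vectors $c$ lie in a proper subspace. The failing pairs $(c,f)$ form a constructible set, which is therefore not dense.
\end{proof}

\subsection{Powers in the tangent space}\label{ss:tangent}

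From here on, $\Omega$ denotes a nonempty open set in the Euclidean topology. Let $0\ne c\in E$. A \emph{$c$-term} is a function $z=f^{r-1}v$ of $f$ in an open subset of $U$, where $v$ is holomorphic with values in $E\otimes S_D$ and one of the following holds:
\begin{itemize}
\item[(a)] at every point, $\bar v=c\otimes u$ for some nonzero $u\in R_1$;
\item[(b)] $v=\alpha\,c\otimes f$ for a nowhere vanishing function $\alpha$.
\end{itemize}
When $e=1$, the vector $c$ plays no role. Let $\cJ_b(z)$ be the span of the partial derivatives of $z$ of order at most $b$, evaluated at a given point $f$.

\begin{lemma}\label{lem:jets}
Let $z$ be a $c$-term and $b\le r-1$. Then $\cJ_b(z)\subseteq f^{r-1-b}(E\otimes S_{(b+1)D})$. Moreover, there is a nonzero $u\in R_1$ with $c\otimes uR_a\subseteq\ini_{a+1}\cJ_b(z)$ for $t\le a<b$.
\end{lemma}

\begin{proof}
For $\eta\in U$ and $a\le r-1$, the Leibniz rule gives
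\[
\partial_\eta^a(f^{r-1}v)=f^{r-1-a}\Big(\frac{(r-1)!}{(r-1-a)!}\,\eta^av+fv_a\Big),\qquad v_a\in E\otimes S_{aD}.
\]
This proves the first claim. For $a\ge t$ the powers $\eta^a$ span $S_{aD}$, which proves the second claim in case (a). In case (b), choose $\eta_0\in U\setminus\CC f$. Then $\partial_{\eta_0}z$ is of type (a) near $f$, and we apply the same argument to it.
\end{proof}

The next lemma says that a single power cannot follow many independently moving terms.

\begin{lemma}\label{lem:many}
Let $H_0\subseteq E\otimes S_{rD}$ have dimension at most $e\big(N((r-1)D)-3\Gamma/8\big)$, and let $\gamma\in E$. Let $\Omega\subseteq(E\times U)^m$ have coordinates $(c_j,f_j)$. There are no holomorphic maps $g:\Omega\to S_D$ and $v_j:\Omega\to E\otimes S_D$ such that each $z_j=f_j^{r-1}v_j$ is a $c_j$-term as a function of $f_j$, and
\begin{equation}\label{eq:relation}
\gamma\otimes g^r-\sum_{j=1}^mz_j\in H_0\quad\text{on }\Omega .
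\end{equation}
\end{lemma}

\begin{proof}
Suppose such maps exist, and put
\[
H_j=H_0+\sum_{l\ne j}f_l^{r-2t-2}(E\otimes S_{(2t+2)D}),\qquad H_j'=H_j+f_j^{r-1}(E\otimes S_D).
\]
The space $H_j$ does not depend on $(c_j,f_j)$, and
\[
\dim H_j\le\dim H_0+emB\le e\big(N((r-1)D)-\Gamma/4\big).
\]
Consider the points at which $(c_j,f_j)$ fails the conclusion of Lemma~\ref{lem:survive} for $H_j$. They form a constructible set that is not dense in any fiber over the other coordinates, so this set is nowhere dense. Fix a point of $\Omega$ outside these $m$ sets.

Let $X_j$ be the span, at this point, of the derivatives of $\gamma\otimes g^r$ with respect to $f_j$ of order at most $2t+1$. Every $X_j$ lies in $\gamma\otimes g^{r-2t-1}S_{(2t+1)D}$, so
\begin{equation}\label{eq:upper}
\dim(X_1+\dots+X_m)\le B .
\end{equation}
The derivatives of $z_j$ with respect to $f_l$, for $l\neq j$, lie in $f_j^{r-1}(E\otimes S_D)$. Differentiating \eqref{eq:relation} and using the first claim of Lemma~\ref{lem:jets}, we obtain
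\[
X_l\subseteq H'_j\quad(l\ne j),\qquad X_j+H_j'=\cJ_{2t+1}(z_j)+H'_j,
\]
where $\cJ$ refers to the variable $f_j$.

Take initial forms with respect to $f_j$. For $a\ge1$ we have $\ini_{a+1}H_j'=\ini_{a+1}H_j$, because adding a multiple of $f_j^{r-1}$ to $f_j^{r-a-1}v$ does not change $\bar v$. Lemmas~\ref{lem:jets} and~\ref{lem:survive}, together with \eqref{eq:graded}, now give
\[
\dim(X_j+H'_j)-\dim H_j'\ge D^n/8 .
\]
Since $X_1+\dots+X_{j-1}\subseteq H'_j$, adding $X_j$ to this sum raises its dimension by at least $D^n/8$. Hence $\dim(X_1+\dots+X_m)\ge mD^n/8>B$, which contradicts \eqref{eq:upper}.
\end{proof}

\begin{proposition}\label{prop:recover}
Let $3\le i\le L$ and $r\ge r_0$. The truncation $\bd^{(i)}$ is recoverable in degree $r$ if
\begin{equation}\label{eq:room}
P_i\le d_i\big(N((r-1)D)-\Gamma/2\big).
\end{equation}
\end{proposition}

\begin{proof}
We have $k\le P_i/e<N(rD)$, and the $r$-th powers of elements of $U$ span $S_{rD}$. So $f_1^r,\dots,f_k^r$ are independent for general $\bw$.

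Write $\Psi=\Psi_{\bd^{(i)},r}$, and let $\gamma$ be the first standard basis vector of $E$. For general $\bw$, the point $F=\Psi(\bw)$ is smooth on the neurovariety, and its tangent space is the image of $d\Psi_\bw$. If $\Psi(\bw')=F$, then the line $F+\tau\,\gamma\otimes(f'_l)^r$ lies on the neurovariety, so its direction is tangent at $F$. It therefore suffices to prove the following for general $\bw$:
\begin{center}
if $g\in S_D$ and $\gamma\otimes g^r\in\operatorname{im}d\Psi_\bw$, then $g\in\CC f_j$ for some $j$.
\end{center}

Suppose this is false. The triples $(\bw,g,\xi)$ with $d\Psi_\bw(\xi)=\gamma\otimes g^r$ and $g\notin\bigcup_j\CC f_j$ then form a constructible set that dominates the weight space. By generic smoothness, $g$ and $\xi$ can be chosen holomorphically in $\bw$ on some open set. Within it, fix $W_1,\dots,W_{i-2}$ so that \eqref{eq:generate} holds, and restrict each row of $W_{i-1}$ to an affine subspace that maps isomorphically onto $U$. On an open set $\Omega\subseteq(E\times U)^k$ we obtain
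\[
\gamma\otimes g^r=\sum_{j=1}^kz_j,
\]
with $z_j$ given by \eqref{eq:tangent} for the direction $\xi$. The first coordinate of this identity has the form
\begin{equation}\label{eq:scalar}
g^r=\sum_{j=1}^kf_j^{r-1}v_j,\qquad v_j:\Omega\to S_D .
\end{equation}
Shrink $\Omega$ so that every $c_j$ is nonzero, every $f_j$ is irreducible, and each of the conditions $\dot f_j\in\CC f_j$, $v_j\in\CC f_j$, and $v_j=0$ holds everywhere or nowhere. Call $j$ \emph{active} if $\dot f_j\notin\CC f_j$. If $j$ is inactive, then $v_j\in\CC f_j$.

\smallskip\noindent\emph{Step 1: fewer than $m$ indices are active.}
Otherwise, let $J$ consist of $m$ active indices, and freeze $(c_j,f_j)$ for $j\notin J$. Consider the network obtained by deleting the neurons in $J$. All its weights are now frozen, so the image $H_0$ of the differential of its parameter map is a fixed space. This space contains $\sum_{j\notin J}z_j$. The smaller network takes values in $\cV_{\bd^{(i)},r}$, so $\dim H_0\le P_i$. For $j\in J$, the function $z_j$ is a $c_j$-term of type (a). This contradicts Lemma~\ref{lem:many}.

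\smallskip\noindent\emph{Step 2: fewer than $m$ inactive indices have $v_j\ne0$.}
Otherwise, let $J$ consist of $m$ such indices, and freeze all coordinates except the $f_j$ with $j\in J$. The remaining summands of \eqref{eq:scalar} lie in the fixed space
\[
H_0=\sum_{j\notin J}\CC f_j^r+\sum_{j\text{ active}}f_j^{r-1}S_D .
\]
Its dimension is at most $k+mB\le N((r-1)D)-3\Gamma/8$. The summands with $j\in J$ are terms of type (b). This contradicts Lemma~\ref{lem:many}, applied with $E=\CC$.

\smallskip\noindent\emph{Step 3: conclusion.}
By Steps 1 and 2, the sum \eqref{eq:scalar} has fewer than $2m$ nonzero summands. It has at least one, say $z=f_j^{r-1}v_j$, because $g\neq0$. Freeze all coordinates except $f=f_j$. Then $z$ is a term of type (a) or (b), and $g^r-z$ takes values in a fixed space $H$ with $\dim H\le2mB\le\Gamma/4$.

Fix a point, and let $\partial$ be a constant-coefficient differential operator of order at most $s$. Then $\partial(g^r)=g^{r-s}p$ for some $p\in S_{sD}$, while $\partial z$ is divisible by $f^{r-1-s}$. Suppose $\partial(g^r-z)=0$. Since $f$ is irreducible and does not divide $g$, the form $f^{r-1-s}$ divides $p$. As $r-1-s>s$, we get $p=0$, and so $\partial z=0$. Thus the linear map $\partial\mapsto\partial(g^r-z)\in H$ has rank at least that of $\partial\mapsto\partial z$. By Lemma~\ref{lem:jets}, \eqref{eq:graded}, and \eqref{eq:r0},
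\[
\dim H\ge\dim\cJ_s(z)\ge\sum_{a=t}^{s-1}\dim R_a=N((s-1)D)-N((t-1)D)>\Gamma .
\]
This contradicts $\dim H\le\Gamma/4$.
\end{proof}

\subsection{Deep networks}\label{ss:deep}

It remains to treat the first hidden layer. This is a question about secant varieties, and we use two published theorems.
\begin{itemize}
\item (Alexander--Hirschowitz \cite{AH}.) If $r\ge5$ and $\nu(n+1)\le N(r)$, then the spaces $\ell_1^{r-1}S_1,\dots,\ell_\nu^{r-1}S_1$ are independent for general linear forms $\ell_j$.
\item (Massarenti--Mella \cite[Theorem 1.5]{MMbron}.) Let $X$ be an irreducible nondegenerate projective variety with nondegenerate Gauss map. If the affine tangent spaces at $k+1$ general points are independent, then $X$ is $k$-identifiable. That is, a general sum of $k$ points of the cone over $X$ determines its summands.
\end{itemize}
Independence statements like the one in the next proof are known \cite{BCC}; we include the short argument.

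\begin{lemma}\label{lem:shallow}
If $r\ge5$ and $P_2\le d_2N(r-1)$, then $\bd^{(2)}$ is identifiable in degree $r$.
\end{lemma}

\begin{proof}
Here $k=d_1$, $e=d_2$, and $P_2=k(n+e)$. The variety $X$ of points $[c\otimes\ell^r]$ is smooth and not linear, so its Gauss map is nondegenerate \cite{Zak}. Its affine tangent spaces are $E\otimes\ell^r+c\otimes\ell^{r-1}S_1$. It suffices to find $k+1$ points at which they are independent.

Take the $\ell_j$ general, and take the $c_j$ among the standard basis vectors, using each at most $\lfloor k/e\rfloor+1$ times. The sum of the tangent spaces splits according to the coordinates of $E$. In each coordinate there are $\nu\le k/e+1$ spaces $\ell_j^{r-1}S_1$ and $k+1-\nu$ lines $\CC\ell_j^r$. Their dimensions add up to
\[
k+1+\nu n\le P_2/e+n+1\le N(r-1)+n+1\le N(r).
\]
The $\nu$ spaces are independent by the Alexander--Hirschowitz theorem. Each general line then raises the dimension by one, because the $r$-th powers span $S_r$.
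\end{proof}

\begin{theorem}\label{thm:main}
Let $d_0\ge3$ and $L\ge3$. There is a constant $r_0=r_0(d_0,L)$ such that every architecture with $d_1,\dots,d_{L-2}\ge5(L-2)d_0^2$ satisfies
\[
\rho(\bd)\le\DimThr(\bd)\le\IdThr(\bd)\le\max\{\rho(\bd)+1,\ r_0\}.
\]
In particular, both thresholds lie in $\{\rho(\bd),\rho(\bd)+1\}$ for every $d_L\ge1$ and all but finitely many such tuples $(d_1,\dots,d_{L-1})$.
\end{theorem}

\begin{proof}
The first two inequalities follow from Lemma~\ref{lem:count}. Let $r\ge r_0$ and $r>\rho(\bd)+1$. By the definition of $\rho$,
\[
P_i\le d_iN\big((r-1)^{i-1}\big)\qquad(2\le i\le L).
\]
For $i=2$, Lemma~\ref{lem:shallow} shows that $\bd^{(2)}$ is identifiable. For $i\ge3$ we have $(r-1)^{i-1}\le(r-1)^2D/r$. Applying \eqref{eq:difference} with $A=(r-1)D$ and $A'=(r-1)^2D/r$ gives
\[
N((r-1)D)-N\big((r-1)^{i-1}\big)\ge(1-1/r)^{2n-1}\,\Gamma\ge\Gamma/2 .
\]
So \eqref{eq:room} holds, and $\bd^{(i)}$ is recoverable by Proposition~\ref{prop:recover}. By Lemma~\ref{lem:peel}, $\bd$ is identifiable in degree $r$.

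Finally, suppose $\rho(\bd)<r_0$. Then $d_{i-1}\le P_i/d_i\le N(r_0^{i-1})$ for $2\le i\le L$, which leaves finitely many tuples of hidden widths.
\end{proof}

\section{Constant hidden width setting}\label{s:constant}

When all widths are equal, including those of the input and output, the activation degree threshold is one \cite[Theorem 22]{FRWY}. We now let the hidden layers share a width that is large compared with the input. In this case we can also decide the degree $\rho(\bd)+1$.

\begin{theorem}\label{thm:constant}
Let $d_0\ge3$ and $L\ge3$. There is $h_0=h_0(d_0,L)$ with the following property. Let $\bd=(d_0,h,\dots,h,d_L)$ with $h\ge h_0$ and $d_L\geq1$, and let $r_*$ be the least $r$ such that
\begin{equation}\label{eq:rstar}
\binom{r+d_0-1}{d_0-1}\ge h+d_0-1 .
\end{equation}
Then $\ActThr(\bd)=\DimThr(\bd)=\rho(\bd)=r_*-1$. If \eqref{eq:rstar} is strict at $r_*$, then $\IdThr(\bd)=r_*-1$. If it is an equality, then $\IdThr(\bd)=r_*$, and a general fiber in degree $r_*$ consists of exactly $\binom{r_*^{n}}{h}$ equivalence classes.
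\end{theorem}

\begin{proof}
Note that $r_*\to\infty$ as $h\to\infty$. For $r\ge r_*-1$ and $3\le i\le L$,
\[
P_i/d_i\le h+hn+(i-2)h(h-1)\le(i-2)N(r+1)^2=(i-2+o(1))\frac{r^{2n}}{(n!)^2}.
\]
On the other hand, $N((r-1)D)-\Gamma/2=(1+o(1))\,r^{n(i-1)}/n!$. Since $n!\ge2$, condition \eqref{eq:room} holds for all these $r$ and $i$ once $h$ is large. In particular $\edim\cV_{\bd,r}=P_L$ for $r\ge r_*-1$.

We have $P_2=h(h+n)$, so $P_2\le d_2N(r)$ is equivalent to \eqref{eq:rstar}. Hence $\rho(\bd)=r_*-1$. By Lemma~\ref{lem:count}, the dimension is smaller than expected in that degree.

Now let $r\ge r_*$. By Proposition~\ref{prop:recover} and Lemma~\ref{lem:peel}, it suffices to describe a general fiber for $(d_0,h,h)$. Let $\ell_1,\dots,\ell_h$ be the rows of $W_1$. As $W_2$ is invertible, the outputs span the $h$-dimensional space $M=\langle\ell_1^r,\dots,\ell_h^r\rangle$. Let $X\subset\PP(S_r)$ be the Veronese variety, which has degree $r^n$ and codimension $N(r)-1-n$. The equivalence classes in the fiber correspond to the $h$-element subsets of $X\cap\PP(M)$ that span $\PP(M)$. Different subsets give first layers that differ by more than rescaling and permutation, so they remain inequivalent for $\bd$.

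If $h+n<N(r)$, then $h\le\operatorname{codim}X$. By the trisecant lemma \cite[Proposition 2.6]{CC}, the span of $h$ general points then meets $X$ in those points only. So there is one class.

If $h+n=N(r)$, which is possible only for $r=r_*$, then $\PP(M)$ is a general linear space of dimension $\operatorname{codim}X$. It meets $X$ in $r^n$ points, and any $h$ of them are independent by the general position theorem \cite[Chapter III, \S1]{ACGH}. So there are $\binom{r^n}{h}$ classes. This number exceeds one, since $h<N(r)<r^n$ for large $r$.

In both cases Lemma~\ref{lem:count} gives $\dim\cV_{\bd,r}=P_L$.
\end{proof}

For example, for fixed depth and large $h$,
\[
\ActThr(3,h,\dots,h,d_L)=\Big\lceil\tfrac12\big(\sqrt{8h+17}-5\big)\Big\rceil .
\]

\section{Networks with narrow layers}\label{s:narrow}

We now drop the assumptions of Section~\ref{s:wide} and require only $d_0,\dots,d_{L-1}\ge2$. The specialization in the following proposition extends the one in \cite[Lemma 4.2]{MMneuro}.

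\begin{proposition}\label{prop:direct}
Consider $\bd^{(i)}$ with $i\geq2$. Let $1\le\epsilon\le r$ and $2\le\mu\le\min\{d_0,\dots,d_{i-2}\}$, and suppose
\begin{equation}\label{eq:narrow}
(d_{i-1}-1)\binom{\epsilon+\mu-1}{\mu-1}<\binom{r-\epsilon+\mu-1}{\mu-1}.
\end{equation}
Then the sum $\sum_{j=1}^kf_j^{r-\epsilon}S_{\epsilon D}$ is direct for general weights.
\end{proposition}

\begin{proof}
It suffices to find one such choice of weights. Let $W_1,\dots,W_{i-2}$ pass the first $\mu$ coordinates on unchanged, so that $U$ contains $y_a=x_a^D$ for $0\le a<\mu$. Grade $S'=\CC[y_0,\dots,y_{\mu-1}]$ by degree in $y$, and take the $f_j$ general in $S'_1$. The ring $S$ is a free $S'$-module with a monomial basis. Hence a relation $\sum f_j^{r-\epsilon}v_j=0$ splits into relations with coefficients in $S'_b$ for various $b\le\epsilon$. Multiplying these by $y_0^{\epsilon-b}$, we see that it is enough to prove that $\sum_jf_j^{r-\epsilon}S'_\epsilon$ is direct.

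Let $H$ be the sum of the first $j-1$ spaces, and suppose that it meets $f^{r-\epsilon}S'_\epsilon$ nontrivially for general $f\in S'_1$. Then $\ini_aH\neq0$ for some $a\le\epsilon$. Lemma~\ref{lem:growth}, applied in $S'$, gives $\dim\ini_{a+b}H\ge\dim(S'/f)_b$ for $0\le b\le r-\epsilon$. Summing over $b$ yields $\dim H\ge\dim S'_{r-\epsilon}$, contrary to \eqref{eq:narrow}.
\end{proof}

\begin{theorem}\label{thm:narrow}
Let $d_0,\dots,d_{L-1}\ge2$ and $r\ge2$. Suppose that for each $2\le i\le L$, inequality \eqref{eq:narrow} holds for some $2\le\mu\le\min\{d_0,\dots,d_{i-2}\}$, where $\epsilon=1$ if $d_i\ge2$ and $\epsilon=2$ if $d_i=1$. Then $\bd$ is identifiable in degree $r$.
\end{theorem}

\begin{proof}
We use induction on $L$, the case $L=1$ being trivial. Thus $\bd^{(L-1)}$ is identifiable, and by Lemma~\ref{lem:peel} we must show that $\bd$ is recoverable. Let $\mathcal O$ be the set of weights for which all matrix entries and all $f_j$ are nonzero, and the sum in Proposition~\ref{prop:direct} is direct. It is nonempty, Zariski open, and invariant under equivalence. On $\mathcal O$ the sum $\sum f_j^{r-1}S_D$ is also direct.

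\smallskip\noindent\emph{Step 1: a general fiber is contained in $\mathcal O$.}
If \eqref{eq:tangent} vanishes at a general $\bw$, then every $z_j=0$, so $\dot f_j\in\CC f_j$. After subtracting an infinitesimal rescaling of the last hidden layer, we have $\dot f_j=0$ and $\dot c_j=0$. By induction, $\ker d\Psi_\bw$ has dimension $\kappa=d_1+\dots+d_{L-1}$, so $\dim\cV_{\bd,r}=P_L$. Therefore $\Psi^{-1}(F)\setminus\mathcal O$ has dimension less than $\kappa$ for general $F$.

Suppose this set contains a point. Going through $W_1,\dots,W_{L-1}$ in order, replace each zero row by a nonzero row, and the corresponding column of the next matrix by zero. This does not change the function. If anything was replaced, the resulting weights have a zero entry, so in every case they lie in $\Psi^{-1}(F)\setminus\mathcal O$. Their first $L-1$ matrices have no zero rows, so their rescaling orbit has dimension $\kappa$. This is a contradiction.

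\smallskip
Fix a general $\bw$ and put $F=\Psi(\bw)$. Choose a holomorphic section of $\Psi$ through $\bw$, with values in $\mathcal O$, over a neighborhood $\Omega$ of $F$ in $\cV_{\bd,r}$. This makes $c_j$ and $f_j$ functions on $\Omega$. Let $\bw'$ be any weights with $\Psi(\bw')\in\Omega$, and write $g_l=f'_l$.

\smallskip\noindent\emph{Step 2: each $g_l^r$ is a linear combination of the $f_j^r$, evaluated at $\Psi(\bw')$.}
Restrict the section to the line $\Psi(\bw')+\tau\,\gamma\otimes g_l^r$, where $\gamma\in E$.

Suppose $e\ge2$. Differentiating once and using \eqref{eq:tangent}, we get $g_l^r=\sum f_j^{r-1}v_j$ for unique $v_j\in S_D$. By directness, $\gamma\otimes v_j\in c_j\otimes S_D+E\otimes f_j$ for every $\gamma$. Taking $\gamma\notin\CC c_j$ gives $v_j\in\CC f_j$.

Suppose $e=1$. The second derivatives in $\tau$ of the forms $c_jf_j^r$ add up to zero and lie in the independent spaces $f_j^{r-2}S_{2D}$. So they vanish identically, and $c_jf_j^r=A_j+\tau C_j$ for forms $A_j\ne0$ and $C_j$. The $S_D$-valued function $\phi=c_j^{1/r}f_j$ satisfies $\phi(\tau)=\phi(0)(1+\tau C_j/A_j)^{1/r}$. Its Taylor coefficients show that $\phi(0)(C_j/A_j)^\nu\in S_D$ for all $\nu$. Hence $C_j/A_j$ is algebraic over $\CC$, so it is constant. Since $g_l^r$ is a multiple of $\sum C_j$ when $\gamma\neq0$, the claim follows.

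\smallskip\noindent\emph{Step 3: conclusion.}
Let $\Psi(\bw')=F$. By Steps 1 and 2, near $\bw'$ we have $g_l^r=\sum_j\alpha_{lj}f_j^r$ for an invertible holomorphic matrix $(\alpha_{lj})$. Fix $l$, and move $g_l$ alone in the direction of one of the other forms $g_{l'}$, so that $\dot g_l\notin\CC g_l$. For every $l'\ne l$, the derivative of $\sum_j\alpha_{l'j}f_j^r$ vanishes. By directness, $\dot f_j\in\CC f_j$ whenever $\alpha_{l'j}\ne0$ for some $l'\neq l$.

If this applied to every $j$, then $g_l^{r-1}\dot g_l$ would lie in $\langle f_1^r,\dots,f_k^r\rangle=\langle g_1^r,\dots,g_k^r\rangle$. That is impossible because $\bw'\in\mathcal O$. So for each $l$, some column of $(\alpha_{lj})$ is nonzero only in row $l$. Thus $(\alpha_{lj})$ is a scaled permutation matrix, and $\bd$ is recoverable.
\end{proof}

\begin{corollary}
Let $L\geq2$, $h=\max\{d_1,\dots,d_{L-1}\}$, and $\mu=\min\{d_0,\dots,d_{L-1}\}\ge2$. Then $\IdThr(\bd)\le3h-2$, and $\IdThr(\bd)\le 2h-2$ if $d_L\ge2$. Moreover, $\IdThr(\bd)\le C_\mu h^{1/(\mu-1)}$ for a constant $C_\mu$ depending only on $\mu$.
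\end{corollary}

\begin{proof}
With $2$ in place of $\mu$, inequality \eqref{eq:narrow} reads $r>2d_{i-1}-2$ for $\epsilon=1$ and $r>3d_{i-1}-2$ for $\epsilon=2$. In general, its left side is less than $h\mu^2$ and its right side is at least $(r-2)^{\mu-1}/(\mu-1)!$.
\end{proof}

The bound $2h-2$ for several outputs is \cite[Theorem B]{MMneuro}. For a single output, the corollary replaces the quadratic identifiability bound of \cite{FRWY} by a linear one.

\section{Outlook}\label{s:outlook}

\subsubsection*{The remaining degree}
Theorem~\ref{thm:main} leaves the degree $\rho(\bd)+1$ undecided. Whenever \eqref{eq:room} holds in that degree for all $i\ge3$, Proposition~\ref{prop:recover} reduces the question to the shallow architecture $(d_0,d_1,d_2)$. The other cases are those in which a deep truncation has almost as many parameters as coefficients.

\subsubsection*{Narrow layers and two inputs}
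We have not determined the identifiability threshold for networks with narrow layers. Remark~\ref{rem:narrow} shows that $\rho(\bd)$ is not the answer there. The assumption $d_0\ge3$ is used for the irreducibility of $f$ and for the estimates \eqref{eq:r0}, and we do not know whether Theorem~\ref{thm:main} holds for $d_0=2$.

\subsubsection*{Small degrees}
The constant $r_0$ can be computed from \eqref{eq:r0}, but it is large. It would be useful to know whether the finitely many exceptions allowed in Theorem~\ref{thm:main} occur at all.

\end{document}
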